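\documentclass[reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}_v}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Piv}{\Pi_v}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\Cb}{\mathrm{C}^2_{\mathrm{b}}(\mathsf{E})}
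\newcommand{\Cc}{\mathrm{C}^\infty_{\mathrm{c}}(\X)}
\newcommand{\Dom}{\mathrm{D}}
\newcommand{\Cp}{C_{\mathrm{P}}}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rn}{\mathrm{n}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Hypocoercivity of Piecewise Deterministic Samplers\\ from a Commutation Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Andrieu, Durmus, N\"usken and Roussel on the $\rL^2$-exponential convergence of piecewise deterministic samplers, for their whole class of processes and with explicit constants. The least-squares inverse of the generator on functions of the position has a commutator with the generator which equals the identity, up to an error controlled by the dissipation. One integration by parts in time then shows that the semigroup is a strict contraction. No modified norm, space-time Poincar\'e inequality or resolvent criterion is needed. Our bound implies the original explicit bound when the Poincar\'e constant is taken to be at most one, which is always possible. An example shows that the original formula needs some such restriction.
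\end{abstract}

\section{Introduction}

Let $\pi$ be a probability distribution with density proportional to $\re^{-U}$ on $\X=\R^d$ or $\X=\mathbb{T}^d$. Samplers based on piecewise deterministic Markov processes (PDMP) attach to the position $x$ a velocity $v$, with law $\nu$ on a closed set $\V\subset\R^d$, and target $\mu=\pi\otimes\nu$ on $\mathsf{E}=\X\times\V$. Set $m_2=\int v_1^2\,\rd\nu>0$. Andrieu, Durmus, N\"usken and Roussel \cite{ADNR} study the generators given for $f\in\Cb$ by
\begin{equation}\label{eq:L}
\cL f=v^\top\nabla_xf-m_2F_0^\top\nabla_vf+\sum_{k=1}^K\varphi(v^\top F_k)(\cB_k-\Id)f+m_2^{1/2}\lref\cR f .
\end{equation}
The vector fields $F_k:\X\to\R^d$ add up to $\nabla U$. The operator $\cR$ refreshes the velocity, at a rate $\lref(x)$, and the bounces are
\[
\cB_kf(x,v)=f\big(x,v-2(v^\top\rn_k(x))\rn_k(x)\big),\qquad \rn_k=F_k/|F_k|,
\]
with $\rn_k=0$ where $F_k=0$. Either $F_0=0$, or $\nu$ is the centred Gaussian law with covariance $m_2\mathrm{I}_d$.\footnote{These are the operators $\cL_1$ and $\cL_2$ of \cite{ADNR}. The first has no $\nabla_v$ term. For it, the computation of Lemma~\ref{lem:ibp} gives $\int\cL_1f\,\rd\mu=\int f\,v^\top F_0\,\rd\mu$, so that invariance of $\mu$ forces $F_0=0$.} As in \cite{ADNR}, we assume throughout that the dynamics is well posed in the following sense.

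\begin{assumptionA}
$\cL$ generates a strongly continuous contraction semigroup $(P_t)_{t\ge0}$ on $\rL^2(\mu)$ which leaves $\mu$ invariant, and $\Cb$ is a core for $\cL$.
\end{assumptionA}

The main examples are:
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item Randomized Hamiltonian Monte Carlo \cite{BS}, with $K=0$ and $F_0=\nabla U$, and the Langevin dynamics, where moreover $\cR$ is the Ornstein--Uhlenbeck operator;
\item the Zig-Zag process \cite{BFR}, with $K=d$ and $F_k=\partial_kU\,\mathbf{e}_k$ for $k\geq1$;
\item the Bouncy Particle Sampler \cite{PW,BVD}, with $K=1$ and $F_1=\nabla U$.
\end{itemize}

The main theorem of \cite{ADNR} provides explicit $A,\alpha>0$ such that
\begin{equation}\label{eq:decay}
\norm{P_tf}\le A\re^{-\alpha t}\norm{f}\qquad\text{for all }f\in\rL^2_0(\mu),\ t\ge0 .
\end{equation}
It is proved by the modified norm method of \cite{Herau,DMS}, which has recently been streamlined in \cite{FLL,LL}. Other routes to such estimates use space-time Poincar\'e inequalities \cite{AAMN,CLW,LW,EGHLM} or the singular value gap of the two-point motion \cite{EL}.

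Our aim is to prove \eqref{eq:decay} more simply. Suppose that a bounded operator $\cZ$ satisfied $\cZ\cL-\cL\cZ=\Id$. The function $s\mapsto P_{t-s}\cZ P_sf$ would then be bounded on $[0,t]$ uniformly in $t$ and have the constant derivative $P_tf$, so $P_tf$ would have to be small. For \eqref{eq:L} this relation holds up to an error which the dissipation controls, and that is enough.

\subsection*{Notation and conventions}
We write $\ps{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $\rL^2(\mu)$, also for vector and matrix fields, and $|\cdot|$ for the Euclidean or Frobenius norm. A subscript $0$ on a function space means zero mean. Functions of $x$ are regarded as functions on $\mathsf{E}$, and $\nabla=\nabla_x$. We set
\[
\Piv f=\int_\V f(\cdot,v)\,\rd\nu(v),\qquad f^\perp=f-\Piv f,\qquad \cG u=-\Delta u+\nabla U^\top\nabla u .
\]
The space $\Cb$ consists of the functions which are bounded together with their derivatives up to order two. We fix cutoffs $\eta_n\in\Cc$ with $0\le\eta_n\le1$, $\eta_n\to1$ pointwise and $\sup|\nabla\eta_n|\to0$. The space $\rH^1(\pi)$ is the closure of $\Cc$ for the norm $\norm{u}+\norm{\nabla u}$. It contains $1=\lim\eta_n$, and $\ps{h}{\cG u}=\ps{\nabla h}{\nabla u}$ for $h\in\rH^1(\pi)$ and $u\in\Cc$. Statements of \cite{ADNR} are quoted from its arXiv text.

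\section{Main results and organization of the paper}\label{sec:main}

We keep the numbering of the hypotheses of \cite{ADNR}, and omit the parts that we do not use.

\begin{assumption}
$U\in\mathrm{C}^2(\X)$, and there are $c_1,D\ge0$ and $\Cp>0$ such that
\[
\nabla^2U\succeq-c_1\mathrm{I}_d,\qquad \Delta U\le D+|\nabla U|^2/2,\qquad \norm{\nabla u}^2\ge\Cp\norm{u}^2\quad\text{for }u\in\rH^1_0(\pi).
\]
\end{assumption}

In \cite{ADNR} the last two inequalities are deduced from $\liminf_{|x|\to\infty}\{|\nabla U|^2/2-\Delta U\}>0$, by continuity and by \cite{BBCG} respectively. The theorem there is expressed through $c_1$, $\Cp$ and $D=c_2d^{1+\varpi}$.

\begin{assumption}
The $F_k$ are continuous, $\sum_{k=0}^KF_k=\nabla U$, and $|F_k|\le a_k(1+|\nabla U|)$ for constants $a_k$.
\end{assumption}

\begin{assumption}
$\varphi:\R\to\R_+$ is continuous, and there are $c_\varphi\geq0$, $C_\varphi\geq1$ such that for all $s\in\R$,
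\[
\varphi(s)-\varphi(-s)=s,\qquad \varphi^{\re}(s):=\varphi(s)+\varphi(-s)\le c_\varphi m_2^{1/2}+C_\varphi|s| .
\]
\end{assumption}

\begin{assumption}
\begin{enumerate}
\item The bounces preserve $\V$ and $\nu$.
\item For $i\ne j$, the pair $(v_i,v_j)$ has the law of $(-v_1,v_2)$ under $\nu$.
\item $m_4=\frac13\int v_1^4\,\rd\nu$ is finite, and $\int v_iv_jv_kv_l\,\rd\nu=0$ if at least three indices are distinct.
\end{enumerate}
\end{assumption}

Thus $\nu$ is centred with covariance $m_2\mathrm{I}_d$. Put $m_{2,2}=\int v_1^2v_2^2\,\rd\nu$. If $d=1$, then (b) is void; we take $\nu$ centred, as is implicit in \cite{ADNR}, and put $m_{2,2}=m_2^2$.

\begin{assumption}
$\cR$ is a symmetric operator on $\rL^2(\mu)$ whose domain contains $\Cb$.
\begin{enumerate}
\item For $h\in\rL^2(\pi)$, the functions $h$ and $hv_i$ are in $\Dom(\cR)$, with $\cR h=0$ and $\cR(hv_i)=-hv_i$.
\item $\cR$ has spectral gap $1$ in the velocity variable: $-\Piv(f\cR f)\ge\Piv\big((f^\perp)^2\big)$ for $f\in\Cb$.
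\end{enumerate}
\end{assumption}

Condition (b) is the gap on $\rL^2_0(\nu)$ applied at each position, which is how it is used in \cite{ADNR}.

\begin{assumption}
There are $\lam>0$ and $c_\lambda\ge0$ such that $\lam\le\lref\le\lam(1+c_\lambda|\nabla U|)$.
\end{assumption}

Our constants are built from $\beta=\Cp^{-1/2}$, $a=\sum_{k=1}^Ka_k$, and
\begin{gather}
m=m_2^{-1}\sqrt{2m_{2,2}+3(m_4-m_{2,2})_+},\qquad \Gamma=\sqrt{17\{1+(1+c_1+D/4)\beta^2\}},\notag\\
R=10\vee\Big\{m\sqrt{2+c_1\beta^2}+\big(\sqrt2\,m(1+C_\varphi)a+\lam c_\lambda\big)\Gamma+(\lam+c_\varphi K)\beta\Big\}.\label{eq:R}
\end{gather}

\begin{theorem}\label{thm:main}
Assume \textbf{A1} and \textbf{H1}--\textbf{H6}. Then \eqref{eq:decay} holds with
\[
\alpha=\frac{\lam\,m_2^{1/2}}{2R^2},\qquad A=\exp(\lam\beta/R^2)\le\re^{1/10}.
\]
\end{theorem}

The proof is completed in Section~\ref{sec:proof-main}. If $K\ge1$ and $\Cp,c_1,c_2,\max_ka_k,m,\lam,c_\lambda,c_\varphi,C_\varphi$ do not depend on $d$, we read off $\alpha^{-1}=\mathcal{O}(m_2^{-1/2}K^2d^{1+\varpi})$, which is the scaling of \cite[Corollary~2]{ADNR}.

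The constants of \cite[Theorem~1]{ADNR} are defined as follows. Let $\lambda_x=\Cp/(1+\Cp)$ and
\begin{gather}
\kappa_1^2=1+c_1/2,\qquad \kappa_2^{-2}=16+(1+4D)/\Cp^2,\label{eq:kappa}\\
R_0=(4+2\sqrt3)\vee\Big\{m\kappa_1+\sqrt2\big(m(1+C_\varphi)a+\lam c_\lambda\big)\frac{\kappa_1}{\kappa_2}+\frac{\lam+c_\varphi K}{\sqrt2}\Big\}.\notag
\end{gather}
For $0<\epsilon<(\sqrt2\lam)^{-1}\wedge\{4\lambda_x/(4\lambda_x+R_0^2)\}$, let $\Lambda(\epsilon)>0$ be the smaller root of
\begin{equation}\label{eq:Lambda}
(\epsilon\lambda_x-\Lambda)(1-\epsilon-\Lambda)=\epsilon^2R_0^2/4,
\end{equation}
and set
\[
\alpha(\epsilon)=\frac{\lam m_2^{1/2}\Lambda(\epsilon)}{1+\sqrt2\lam\epsilon},\qquad A(\epsilon)=\bigg(\frac{1+\sqrt2\lam\epsilon}{1-\sqrt2\lam\epsilon}\bigg)^{1/2}.
\]
The value proposed in \cite{ADNR} is the maximizer $\epsilon_0$ of $\Lambda$.

\begin{corollary}\label{cor:compare}
Assume \textbf{A1} and \textbf{H1}--\textbf{H6}, and let $\epsilon$ be any number in the above range.
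\begin{enumerate}
\item If $\Cp\le1$, then \eqref{eq:decay} holds with $A(\epsilon)$ and $\alpha(\epsilon)$.
\item If $\Cp>1$ and $\Cp^2$ is replaced by $\Cp$ in \eqref{eq:kappa}, then \eqref{eq:decay} holds with $A(\epsilon)$ and $\alpha(\epsilon)/4$.
\end{enumerate}
\end{corollary}

Since $\Cp$ may always be lowered to $\Cp\wedge1$, part (a) applies to every process in the class. The statement in \cite{ADNR} puts no restriction on $\Cp$, but with \eqref{eq:kappa} unchanged it is false for large $\Cp$, as we show in Section~\ref{sec:example}. Theorem~\ref{thm:main} holds for every $\Cp$.

Section~\ref{sec:framework} gives the abstract argument and checks its conditions for \eqref{eq:L}. Section~\ref{sec:proofs} deduces the two statements above, and Section~\ref{sec:discussion} compares the proof with earlier ones. The classical facts about $\cG$ that we use are proved in Appendix~\ref{app}.

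\section{A commutator framework for hypocoercivity}\label{sec:framework}

\subsection{Abstract result}

\begin{theorem}\label{thm:abstract}
Let $\cL$ generate a strongly continuous contraction semigroup $(P_t)_{t\geq0}$ on a real Hilbert space $\mathsf{H}$, and let $f\mapsto f^\perp$ be an orthogonal projection. Let $\cZ:\mathsf{H}\to\Dom(\cL)$ be linear, with $\cZ$ and $\cL\cZ$ bounded, and put $\cE=\Id-(\cZ\cL-\cL\cZ)$. Assume that there are $\lam,\beta,M>0$ such that for all $f\in\Dom(\cL)$,
\begin{equation}\label{eq:conditions}
-\ps{\cL f}{f}\ge\lam\norm{f^\perp}^2,\qquad \norm{\cZ f}\le\beta\norm{f^\perp},\qquad \norm{\cE f}\le M\norm{f^\perp}.
\end{equation}
Then for all $t>0$ and $f\in\mathsf{H}$,
\begin{equation}\label{eq:contraction}
\bigg(1+\frac{5\lam t}{3(M+\sqrt{10}\,\beta/t)^2}\bigg)\norm{P_tf}^2\le\norm{f}^2 .
\end{equation}
\end{theorem}

\begin{proof}
By density we may take $f\in\Dom(\cL)$. With $f_s=P_sf$,
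\[
\frac{\rd}{\rd s}P_{t-s}\cZ f_s=P_{t-s}(\cZ\cL-\cL\cZ)f_s=f_t-P_{t-s}\cE f_s .
\]
Integrate against $\chi(s)=6s(t-s)/t^3$, which has integral one on $[0,t]$ and vanishes at both ends:
\begin{equation}\label{eq:formula}
f_t=\int_0^tP_{t-s}\big\{\chi(s)\,\cE f_s-\chi'(s)\,\cZ f_s\big\}\,\rd s .
\end{equation}
We have $\int_0^t\chi^2=6/(5t)$ and $\int_0^t(\chi')^2=12/t^3$. By \eqref{eq:conditions} and the Cauchy--Schwarz inequality,
\[
\norm{f_t}^2\le\frac{6}{5t}\Big(M+\frac{\sqrt{10}\,\beta}{t}\Big)^2\int_0^t\norm{f_s^\perp}^2\,\rd s .
\]
By the first condition in \eqref{eq:conditions}, the last integral is at most $(\norm{f}^2-\norm{f_t}^2)/(2\lam)$.
\end{proof}

\subsection{Application to PDMP: generic results}

From now on \textbf{A1} and \textbf{H1}--\textbf{H6} are in force and $m_2=1$. The general case reduces to this one on replacing $v$ by $m_2^{-1/2}v$, $\varphi$ by $m_2^{-1/2}\varphi(m_2^{1/2}\,\cdot)$ and $t$ by $m_2^{1/2}t$, which changes none of the constants in \eqref{eq:R}. We check \eqref{eq:conditions} on the invariant subspace $\mathsf{H}=\rL^2_0(\mu)$.

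For $u\in\Cc$ define the symmetric matrix field $\mathbf{M}_u=\nabla^2u-\sum_{k=1}^K(F_k^\top\nabla u)\rn_k\rn_k^\top$ and
\begin{equation}\label{eq:psi}
\psi_u=F_0^\top\nabla u-v^\top\mathbf{M}_uv-\sum_{k=1}^K\varphi^{\re}(v^\top F_k)(v^\top\rn_k)(\rn_k^\top\nabla u)-\lref\,v^\top\nabla u .
\end{equation}

\begin{lemma}\label{lem:ibp}
For $f\in\Dom(\cL)$ and $u\in\Cc$,
\[
-\ps{\cL f}{f}\ge\lam\norm{f^\perp}^2\qquad\text{and}\qquad\ps{\cL f}{v^\top\nabla u}=\ps{f}{\psi_u}.
\]
\end{lemma}

\begin{proof}
By \textbf{A1} we may take $f\in\Cb$. Let $\cL^\circ=\cL-\lref\cR$, and let $g$ be $1$ or $v^\top\nabla u$. We integrate by parts in $x$, and in $v$ if $F_0\ne0$, and we use the invariance of $\nu$ under the bounces. All terms are integrable because $|\nabla U|\in\rL^2(\pi)$ by Lemma~\ref{lem:elliptic}. This gives
\[
\ps{\cL^\circ f}{g}=\Big\langle f,\,-v^\top\nabla_xg+F_0^\top\nabla_vg+\sum_{k=1}^K\varphi(-v^\top F_k)(\cB_k-\Id)g\Big\rangle ,
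\]
since the remaining coefficient of $g$, namely $v^\top\nabla U-v^\top F_0-\sum_{k\geq1}\{\varphi(v^\top F_k)-\varphi(-v^\top F_k)\}$, vanishes by \textbf{H2} and \textbf{H3}.

Pointwise, $2f\cL^\circ f\le\cL^\circ(f^2)$. The formula applied to $f^2$ and $g=1$ therefore gives $\ps{\cL^\circ f}{f}\le0$, and the first claim follows from \textbf{H5}(b) and \textbf{H6}.

For $g=v^\top\nabla u$ we have $(\cB_k-\Id)g=-2(v^\top\rn_k)(\rn_k^\top\nabla u)$, and $\ps{\lref\cR f}{g}=-\ps{f}{\lref g}$ by \textbf{H5}(a). Writing $2\varphi(-s)=\varphi^{\re}(s)-s$ and $F_k=|F_k|\rn_k$ yields the second claim.
\end{proof}

For $u\in\Cc$ we have $\cL u=v^\top\nabla u$, so that $\Piv\cL u=0$ and $\norm{\cL u}=\norm{\nabla u}$. As $\cL$ is closed, $\rH^1(\pi)\subset\Dom(\cL)$ and these identities hold on $\rH^1(\pi)$. We let $\cZ f$ be the least-squares solution of $\cL u=f$ in $\rH^1_0(\pi)$. That is, $\cZ f\in\rH^1_0(\pi)$ and
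\begin{equation}\label{eq:Z}
\ps{\nabla\cZ f}{\nabla u}=\ps{f}{v^\top\nabla u}\qquad\text{for all }u\in\rH^1(\pi).
\end{equation}
It exists and is unique by the Poincar\'e inequality and the Riesz representation theorem. The right-hand side of \eqref{eq:Z} equals $\ps{f^\perp}{v^\top\nabla u}$, so the choice $u=\cZ f$ gives
\begin{equation}\label{eq:Zbounds}
\norm{\cL\cZ f}=\norm{\nabla\cZ f}\le\norm{f^\perp},\qquad\norm{\cZ f}\le\beta\norm{f^\perp}.
\end{equation}
Only the third condition in \eqref{eq:conditions} remains.

\subsection{Computation of $M$}

\begin{lemma}\label{lem:psi}
For $u\in\Cc$ we have $\Piv\psi_u=\cG u$ and $\norm{\psi_u^\perp}\le R\norm{\cG u}$.
\end{lemma}

\begin{proof}
The $k$-th term of the sum in \eqref{eq:psi} changes sign under $\cB_k$, and $\nu$ is centred with identity covariance. Hence, by \textbf{H2},
\begin{equation}\label{eq:trace}
\Piv\psi_u=F_0^\top\nabla u-\Tr\mathbf{M}_u=\cG u .
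\end{equation}
For the bound, normalize $\norm{\cG u}=1$; if $\cG u=0$, then $\nabla u=0$ and there is nothing to prove. Lemma~\ref{lem:elliptic} gives
\[
\norm{\nabla u}\le\beta,\qquad\norm{\nabla^2u}^2\le1+c_1\beta^2,\qquad\norm{(1+|\nabla U|)\nabla u}\le\Gamma .
\]
For a symmetric matrix $S$, expanding the square and using \textbf{H4} gives
\begin{equation}\label{eq:moments}
\int(v^\top Sv)^2\,\rd\nu=m_{2,2}\{(\Tr S)^2+2|S|^2\}+3(m_4-m_{2,2})\sum_iS_{ii}^2\le m_{2,2}(\Tr S)^2+m^2|S|^2 .
\end{equation}
So at fixed $x$ the variance of $v^\top\mathbf{M}_uv$ is at most $m^2|\mathbf{M}_u|^2+(m_{2,2}-1)(\Tr\mathbf{M}_u)^2$. The last term vanishes if $\nu$ is Gaussian. Otherwise $F_0=0$, and it is at most $m^2(\cG u)^2$ by \eqref{eq:trace}. Since $\norm{\mathbf{M}_u}\le\norm{\nabla^2u}+a\Gamma$,
\[
\norm{(v^\top\mathbf{M}_uv)^\perp}\le m\sqrt{\norm{\mathbf{M}_u}^2+1}\le m\sqrt{2+c_1\beta^2}+ma\Gamma .
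\]
Next, \eqref{eq:moments} with $S=\rn_k\rn_k^\top$ gives $\int(v^\top\rn_k)^4\,\rd\nu\le2m^2$. By \textbf{H3}, the $k$-th term of the sum in \eqref{eq:psi} is bounded in modulus by $\{c_\varphi|v^\top\rn_k|+C_\varphi|F_k|(v^\top\rn_k)^2\}|\nabla u|$, so its norm is at most $c_\varphi\beta+\sqrt2\,mC_\varphi a_k\Gamma$. Finally, $\norm{\lref v^\top\nabla u}\le\lam(\beta+c_\lambda\Gamma)$ by \textbf{H6}. These bounds add up to at most $R$.
\end{proof}

\begin{proposition}\label{prop:commutator}
For $f\in\Dom(\cL)\cap\rL^2_0(\mu)$ we have $\norm{\cE f}\le(R^2+4)^{1/2}\norm{f^\perp}$.
\end{proposition}

\begin{proof}
We have the orthogonal decomposition
\[
\cE f=(\Piv f-\cZ\cL f)+(f^\perp+\cL\cZ f),
\]
with the first term in $\rL^2_0(\pi)$ and the second in the kernel of $\Piv$. The second has norm at most $2\norm{f^\perp}$ by \eqref{eq:Zbounds}. For $u\in\Cc$, \eqref{eq:Z} and Lemma~\ref{lem:ibp} give $\ps{\cZ\cL f}{\cG u}=\ps{\cL f}{v^\top\nabla u}=\ps{f}{\psi_u}$. Hence, by Lemma~\ref{lem:psi},
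\[
\ps{\Piv f-\cZ\cL f}{\cG u}=\ps{f}{\Piv\psi_u-\psi_u}=-\ps{f^\perp}{\psi_u^\perp}\le R\norm{f^\perp}\norm{\cG u}.
\]
The functions $\cG u$ are dense in $\rL^2_0(\pi)$ by Lemma~\ref{lem:dense}, so the first term has norm at most $R\norm{f^\perp}$.
\end{proof}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

By Lemma~\ref{lem:ibp}, \eqref{eq:Zbounds} and Proposition~\ref{prop:commutator}, inequality \eqref{eq:contraction} holds on $\rL^2_0(\mu)$ with $M=(R^2+4)^{1/2}$. We use it at $t=2\beta$. Since $R\ge10$ and $R\ge\lam\beta$,
\[
M+\sqrt{10}/2\le R+2\le6R/5,\qquad z:=2\lam\beta/R^2\le1/5 .
\]
The factor in \eqref{eq:contraction} is thus at least $1+\frac{125}{108}z\ge\re^z=\re^{4\alpha\beta}$, that is, $\norm{P_{2\beta}f}\le\re^{-2\alpha\beta}\norm{f}$. By iteration and contractivity,
\begin{equation}\label{eq:final}
\norm{P_tf}\le\re^{-\alpha(t-2\beta)_+}\norm{f}.
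\end{equation}
This gives \eqref{eq:decay} with $A=\re^{2\alpha\beta}=\re^{z/2}\le\re^{1/10}$.\qed

\subsection{Proof of Corollary~\ref{cor:compare}}

Let $b=\beta\vee1$, and let $\theta=1$ in case (a) and $\theta=1/4$ in case (b). In both cases $\kappa_2^{-2}\ge16+(1+4D)\beta^2$. Both $17\beta^2$ and $17(1+\beta^2)/2$ are at most $b^2(16+\beta^2)$, so
\[
\Gamma^2\le b^2(2+c_1)(16+\beta^2+4D\beta^2)\le2b^2\kappa_1^2/\kappa_2^2 .
\]
Also $2+c_1\beta^2\le2b^2\kappa_1^2$ and $10\le\sqrt2(4+2\sqrt3)$. Comparing term by term, we get $R\le\sqrt2\,bR_0$, and so $\alpha\ge\lam/(2bR_0)^2$.

At the smaller root of \eqref{eq:Lambda} both factors are positive and the second is at most one. Therefore
\[
\alpha(\epsilon)/\lam\le\Lambda(\epsilon)\le\epsilon\lambda_x-\epsilon^2R_0^2/4\le\lambda_x^2/R_0^2 .
\]
As $\lambda_x=(1+\beta^2)^{-1}\le1\wedge(2\beta)^{-1}$, it follows that $\theta\alpha(\epsilon)\le\alpha$ and
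\[
2\beta\alpha(\epsilon)\le\lam\epsilon\le\operatorname{artanh}(\sqrt2\lam\epsilon)=\log A(\epsilon).
\]
Hence $\re^{-\alpha(t-2\beta)_+}\le\re^{-\theta\alpha(\epsilon)(t-2\beta)}\le A(\epsilon)\re^{-\theta\alpha(\epsilon)t}$, and \eqref{eq:final} concludes the proof.\qed

\subsection{The restriction on $\Cp$}\label{sec:example}

This example is not used in the proofs above. Take the Bouncy Particle Sampler, for which \textbf{A1} holds according to \cite[Section~2]{ADNR}, with $U(x)=d|x|^2/2$, $\nu$ uniform on the sphere of radius $\sqrt d$, $\varphi(s)=s_+$, $\lref=1$ and $\cR=\Piv-\Id$. We may choose $\Cp=d$, $D=d^2$, $c_1=c_\lambda=c_\varphi=0$ and $a=C_\varphi=1$. As $d\to\infty$ we have $m\to\sqrt2$ and $\lambda_x\to1$, and \eqref{eq:kappa} gives $\kappa_2^{-2}\to20$. So $A(\epsilon_0)$ and $\alpha(\epsilon_0)$ have finite positive limits.

Let $f=d|x|^2-(x^\top v)^2-(d-1)$. Under $\mu$ it is a centred chi-squared variable with $d-1$ degrees of freedom, so $\norm{f}^2=2(d-1)$. It is unchanged by free transport and by bounces. Approximation by $\eta_nf$ shows that $f\in\Dom(\cL)$ and $\cL f=((x^\top v)^2)^\perp$. Since $x^\top v$ is standard Gaussian, $\norm{\cL f}^2\le2$, and
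\[
\norm{P_tf}\ge\norm{f}-t\norm{\cL f}\ge\big(1-t/\sqrt{d-1}\big)\norm{f}.
\]
Thus \eqref{eq:decay} fails with $A(\epsilon_0)$ and $\alpha(\epsilon_0)$ for large $d$. The discrepancy comes from the derivation of $\kappa_2$ in \cite[Appendix~C]{ADNR}, where the Poincar\'e inequality is applied with $\Cp^2$ in place of $\Cp$.

\section{Discussion and link to earlier work}\label{sec:discussion}

The static ingredients of the proof are known. Up to sign, $\cZ$ is the auxiliary operator of Dolbeault, Mouhot and Schmeiser \cite{DMS} with $\cG^{-1}$ in place of $(\Id+\cG)^{-1}$, which is the zero-shift corrector of Fan, Li and Lu \cite{FLL}. Lemmas~\ref{lem:ibp} and~\ref{lem:psi} rework computations of \cite{ADNR}, where the matrix $\mathbf{M}_u$ and the moment identity \eqref{eq:moments} have counterparts. What we have not found elsewhere is the use of $\cZ$ as an approximate solution of $\cZ\cL-\cL\cZ=\Id$, and the resulting formula \eqref{eq:formula}, which rebuilds $f_t$ from $(f_s^\perp)_{s\le t}$.

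The closest earlier argument, and the shortest we know, is that of \cite{FLL} for the Langevin dynamics. Lu and Luo \cite{LL} carry it over to the Bouncy Particle and Zig-Zag samplers with Gaussian velocities. As in \cite{DMS,GS,ADNR}, one adds a small multiple of a corrector to $\norm{f}^2$ and proves that the two norms are equivalent. One then bounds the derivative by a quadratic form in $\norm{\Piv f}$ and $\norm{f^\perp}$, tunes the small parameter to make this form definite, and applies Gr\"onwall's lemma. Here the linear identity \eqref{eq:formula} and the Cauchy--Schwarz inequality take the place of these steps, with no smallness condition to meet. We also do not split $\cL$ into symmetric and antisymmetric parts, and we take second derivatives of test functions only. The closability lemmas, the spectral calculus, the growth estimates for the Poisson equation and the optimization in $\epsilon$ used in \cite{ADNR} are therefore not needed.

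The space-time method \cite{AAMN,CLW}, applied to PDMP in \cite{LW,EGHLM}, also integrates the dissipation over a time window, but it has to solve a divergence equation with boundary conditions in time. Eberle and L\"orler \cite{EL} avoid this by passing to two independent copies of the process and using Wei's quantitative Gearhart--Pr\"uss theorem \cite{Wei}. Both routes need an estimate of the type of Lemma~\ref{lem:psi} in addition. The framework of \cite{EL} covers processes outside our class. For particular samplers, sharper rates are obtained in \cite{LW,LL} and \cite[Section~5]{ADNR}; we have treated only the general theorem.

The steps in the proof of Theorem~\ref{thm:abstract} have classical relatives. Playing a commutation relation against boundedness goes back to Wielandt \cite{Wielandt}, and is used to bound survival probabilities by means of time operators in \cite{Miyamoto}. Time weights vanishing at both ends appear in Bismut formulas for degenerate diffusions \cite{GW}. Deducing decay from an observability inequality is standard in control theory \cite{Haraux}. Finally, \eqref{eq:contraction} also gives, for $m_2=1$, the short-time bound $\norm{P_tf}^2\le\{1-\lam\Cp t^3/6+\mathcal{O}(t^4)\}\norm{f}^2$ on $\rL^2_0(\mu)$. See \cite{RG} and its references for cubic short-time decay in other kinetic models.

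\appendix
\section{Elliptic estimates}\label{app}

Both lemmas are classical. The first combines Bochner's formula \cite{BGL} with a weighted inequality in the manner of \cite[Lemma~A.24]{Villani} and \cite{DMS}. The second is the usual cutoff proof of the $\rL^2$ Liouville property.

\begin{lemma}\label{lem:elliptic}
Assume \textbf{H1}. Then $|\nabla U|\in\rL^2(\pi)$, and for $u\in\Cc$,
\[
\norm{\nabla u}\le\beta\norm{\cG u},\qquad\norm{\nabla^2u}^2\le(1+c_1\beta^2)\norm{\cG u}^2,\qquad\norm{(1+|\nabla U|)\nabla u}\le\Gamma\norm{\cG u}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\norm{\nabla u}^2=\ps{u-\int u\,\rd\pi}{\cG u}\le\beta\norm{\nabla u}\norm{\cG u}$. Pairing the identity $\nabla\cG u=\cG\nabla u+\nabla^2U\,\nabla u$ with $\nabla u$ gives $\norm{\cG u}^2\ge\norm{\nabla^2u}^2-c_1\norm{\nabla u}^2$, and hence the second. For $h\in\Cc$, \textbf{H1} and an integration by parts give
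\[
\tfrac12\norm{h\nabla U}^2-D\norm{h}^2\le\int h^2(|\nabla U|^2-\Delta U)\,\rd\pi=2\ps{\nabla h}{h\nabla U}\le4\norm{\nabla h}^2+\tfrac14\norm{h\nabla U}^2 .
\]
Thus $\norm{h\nabla U}^2\le16\norm{\nabla h}^2+4D\norm{h}^2$. With $h=\eta_n$, Fatou's lemma shows that $|\nabla U|\in\rL^2(\pi)$. Summing over $h=\partial_iu$ and using $(1+r)^2\le17(1+r^2/16)$, we obtain
\[
\norm{(1+|\nabla U|)\nabla u}^2\le17\big\{\norm{\nabla^2u}^2+(1+D/4)\norm{\nabla u}^2\big\}\le\Gamma^2\norm{\cG u}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dense}
The subspace $\{\cG u:u\in\Cc\}$ is dense in $\rL^2_0(\pi)$.
\end{lemma}

\begin{proof}
Let $h\in\rL^2_0(\pi)$ be orthogonal to it. Then $w=h\re^{-U}\in\rL^2_{\mathrm{loc}}$ satisfies $\Delta w=-\operatorname{div}(w\nabla U)$ in the sense of distributions. A distribution whose Laplacian is in $\rH^{-1}_{\mathrm{loc}}$ belongs to $\rH^1_{\mathrm{loc}}$, so $w$ and $h$ are in $\rH^1_{\mathrm{loc}}$. Consequently $\ps{\nabla h}{\nabla u}=0$ for every compactly supported $u\in\rH^1(\pi)$. The choice $u=\eta_n^2h$ gives $\norm{\eta_n\nabla h}\le2\norm{h\nabla\eta_n}\to0$. So $h$ is constant, and therefore zero.
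\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AAMN}
D.~Albritton, S.~Armstrong, J.-C. Mourrat, and M.~Novack.
Variational methods for the kinetic Fokker--Planck equation.
{\em Anal. PDE}, 17, 2024.

\bibitem{ADNR}
C.~Andrieu, A.~Durmus, N.~N\"usken, and J.~Roussel.
Hypocoercivity of piecewise deterministic Markov process-Monte Carlo.
{\em Ann. Appl. Probab.}, 31(5):2478--2517, 2021. arXiv:1808.08592.

\bibitem{BBCG}
D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin.
A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case.
{\em Electron. Commun. Probab.}, 13:60--66, 2008.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux.
{\em Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem{BFR}
J.~Bierkens, P.~Fearnhead, and G.~Roberts.
The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data.
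{\em Ann. Statist.}, 47:1288--1320, 2019.

\bibitem{BS}
N.~Bou-Rabee and J.~M. Sanz-Serna.
Randomized Hamiltonian Monte Carlo.
{\em Ann. Appl. Probab.}, 27:2159--2194, 2017.

\bibitem{BVD}
A.~Bouchard-C\^ot\'e, S.~J. Vollmer, and A.~Doucet.
The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method.
{\em J. Amer. Statist. Assoc.}, 113:855--867, 2018.

\bibitem{CLW}
Y.~Cao, J.~Lu, and L.~Wang.
On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics.
{\em Arch. Ration. Mech. Anal.}, 247, 2023.

\bibitem{DMS}
J.~Dolbeault, C.~Mouhot, and C.~Schmeiser.
Hypocoercivity for linear kinetic equations conserving mass.
{\em Trans. Amer. Math. Soc.}, 367:3807--3828, 2015.

\bibitem{EGHLM}
A.~Eberle, A.~Guillin, L.~Hahn, F.~L\"orler, and M.~Michel.
Convergence of non-reversible Markov processes via lifting and flow Poincar\'e inequality.
arXiv:2503.04238, 2025.

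\bibitem{EL}
A.~Eberle and F.~L\"orler.
Relaxation times of non-reversible Markov processes.
arXiv:2607.10801, 2026.

\bibitem{FLL}
Z.~Fan, B.~Li, and J.~Lu.
Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method.
arXiv:2604.10068, 2026.

\bibitem{GS}
M.~Grothaus and P.~Stilgenbauer.
Hypocoercivity for Kolmogorov backward evolution equations and applications.
{\em J. Funct. Anal.}, 267:3515--3556, 2014.

\bibitem{GW}
A.~Guillin and F.-Y. Wang.
Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality.
{\em J. Differential Equations}, 253:20--40, 2012.

\bibitem{Haraux}
A.~Haraux.
Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps.
{\em Portugal. Math.}, 46:245--258, 1989.

\bibitem{Herau}
F.~H\'erau.
Hypocoercivity and exponential time decay for the linear inhomogeneous relaxation Boltzmann equation.
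{\em Asymptot. Anal.}, 46:349--359, 2006.

\bibitem{LL}
J.~Lu and Y.~Luo.
R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity.
arXiv:2611.03921, 2026.

\bibitem{LW}
J.~Lu and L.~Wang.
On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms.
{\em Ann. Appl. Probab.}, 32, 2022. arXiv:2007.14927.

\bibitem{Miyamoto}
M.~Miyamoto.
A generalized Weyl relation approach to the time operator and its connection to the survival probability.
{\em J. Math. Phys.}, 42:1038--1052, 2001.

\bibitem{PW}
E.~A. J.~F. Peters and G.~de~With.
Rejection-free Monte Carlo sampling for general potentials.
{\em Phys. Rev. E}, 85:026703, 2012.

\bibitem{RG}
M.~Roschkowski and H.~Gernandt.
A toolbox for quantitative rate comparisons of the long- and short-time decay of degenerately dissipative systems.
arXiv:2612.15865, 2026.

\bibitem{Villani}
C.~Villani.
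Hypocoercivity.
{\em Mem. Amer. Math. Soc.}, 202(950), 2009.

\bibitem{Wei}
D.~Wei.
Diffusion and mixing in fluid flow via the resolvent estimate.
{\em Sci. China Math.}, 64:507--518, 2021.

\bibitem{Wielandt}
H.~Wielandt.
\"Uber die Unbeschr\"anktheit der Operatoren der Quantenmechanik.
{\em Math. Ann.}, 121:21, 1949.

\end{thebibliography}
\end{document}
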